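# No Reference Beats Annealing: The Optimal Last-Iterate Rate of Magnet Self-Play in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play is commonly stabilized by a KL penalty toward a reference policy, or *magnet*. The magnet may be fixed, a periodic snapshot, a running average or an extrapolation. We determine the best polynomial rate that any such choice can guarantee for the exploitability of the policy played in round $t$. **Barrier:** no method whose logits are predetermined linear combinations of past payoffs, with bounded coefficients, has a game-independent rate $O(t^{-\alpha})$ with $\alpha>1/2$, even on games of one fixed size. The coefficients may be negative, vary with time and reach arbitrarily far back. **Optimality:** a fixed uniform magnet with annealed strength attains $O(\log^{3/2}(mn)/\sqrt t)$ on $m\times n$ games, so the exponent is exactly $1/2$. **No annealing:** snapshots and running averages of constant strength have no game-independent rate at all, and time-invariant convex references converge at best polylogarithmically. The barrier comes from mixing the reference into the *logits*. An anchor mixed into the *probabilities* reaches $O(1/t)$, with a constant polynomial in the size of the game.

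## 1 Introduction

Two players repeatedly face a matrix $A\in[-1,1]^{m\times n}$, with $m,n\ge2$. The row player wants $x^\top Ay$ large, the column player wants it small, and after each round each sees its own payoff vector. Because the current policy is the one that gets deployed, we judge a method by

$$
\mathcal E_t=\sup_A\ \mathrm{gap}(x_t,y_t),\qquad \mathrm{gap}(x,y)=\max_i(Ay)_i-\min_j(A^\top x)_j .
$$

A bound on $\mathcal E_t$ for all $t$ is an *anytime* guarantee. It requires neither the horizon nor any condition number of the game.

Plain multiplicative weights does not converge, and the usual remedy is a KL penalty toward a magnet. Four kinds of magnet are in use:

- **Fixed** (MMD [2]): the uniform policy. Its bias is removed by annealing the penalty.
- **Snapshot** (R-NaD [3]): a copy of the policy, refreshed periodically.
- **Running average** (GARIP [1], EMAgnet [4], and the moving magnet of [2]): an average of past policies.
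- **Anticipatory** [1]: an extrapolation that gives some past policies negative weight.

The last three are meant to make annealing unnecessary. Savcı [1] models the reference as a general average of past iterates and asks which one is best. The criterion there is peak lag, which is linked to performance empirically. We ask the same question for $\mathcal E_t$.

Optimistic multiplicative weights (OMWU) without a magnet has $\mathcal E_t\not\to0$, as shown by Cai et al. [5]; see also [6]. They ask for a general condition on memory that forces slow convergence. With a fixed magnet tuned to a known horizon $T$, the final iterate has gap $\tilde O(1/T)$ [7]. The best anytime rate we know of for a KL magnet is $\tilde O(t^{-1/4})$ ([8], as reported in [9]). Shrinking the penalty in stages [10] gives $\tilde O(1/t)$ at selected rounds, and [9] asks whether such aggressive schedules can improve the anytime rate. Outside this family, $O(1/t)$ is available through Euclidean Halpern anchoring [11, 12] or by playing the average of an inner learner [9]. One might therefore expect a well-chosen magnet to reach $1/t$ too.

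**The contribution.** We show that no magnet does, and we find the exact exponent.

| anchor | worst-case last-iterate gap | result |
|---|---|---|
| snapshot or running average, constant strength | bounded away from $0$ | Cor. 2 |
| best time-invariant convex reference | $1/\mathrm{polylog}\,t$ | Thm. 4 |
| best reference and schedule, weights of any sign | $t^{-1/2+o(1)}$ | Thms. 1, 2 |
| uniform anchor mixed into the probabilities | $O((m+n)^{5/2}/t)$ | Thm. 5 |

The main result is the lower bound in the third row. In short:

> *In the worst case, moving a KL magnet cannot replace annealing, and cannot improve the exponent that annealing gives. A faster anytime rate requires a change in how the anchor enters the update.*

## 2 Magnet rules

Write $z=(x,y)$, $g(z)=(Ay,-A^\top x)$, $g_t=g(z_t)$ for $t\ge1$, and $g_0=0$. The map $g$ is linear and skew: $\langle z,g(z)\rangle=0$ for every vector $z$. Softmax acts on each player separately. Put $\ell=\log(mn)+2$.

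**A general reference.** A KL penalty pulls the logits toward those of the magnet. We therefore call

$$
\lambda_t=\sum_{s=0}^{t-1}w_{t,s}\theta_s,\qquad z_t=\mathrm{softmax}(\lambda_t+o\,\eta g_{t-1}),\qquad \theta_t=\lambda_t+\eta g_t \tag{1}
$$

a *magnet rule*. Here $\theta_0=0$ represents the uniform policy, $\sum_sw_{t,s}=1$, $\eta>0$ is the step size, and $o\in\{0,1\}$ switches optimism on. The rule is *convex* if all $w_{t,s}\ge0$.

**One buffer.** The standard methods keep one magnet $\bar\lambda_t$ of constant strength $\beta\in(0,1)$:

$$
\lambda_{t+1}=(1-\beta)\theta_t+\beta\bar\lambda_t,\qquad \bar\lambda_{t+1}=(1-\rho_t)\bar\lambda_t+\rho_t\lambda_{t+1},\qquad\lambda_1=\bar\lambda_1=0. \tag{2}
$$

For $o=0$, the policy $z_{t+1}$ maximizes
$$\eta\langle g_t,z\rangle-\mathrm{KL}(z\Vert z_t)-\tfrac\beta{1-\beta}\mathrm{KL}(z\Vert\mathrm{softmax}\,\bar\lambda_t).$$
The choice $\rho_t=0$ is MMD. Taking $\rho_t=1$ periodically and $0$ otherwise is tabular R-NaD. A constant $\rho_t$ is the Polyak magnet of EMAgnet and of deep-RL GARIP, and $\rho_t=1/(t+1)$ is the cumulative mean.

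**Linear rules.** Unrolling (1) gives a special case of

$$
x_t=\mathrm{softmax}\Big(\sum_{1\le s<t}u_{t,s}Ay_s\Big),\qquad y_t=\mathrm{softmax}\Big(-\sum_{1\le s<t}v_{t,s}A^\top x_s\Big). \tag{3}
$$

We call (3) a *linear rule*. Its real coefficients may depend on $(m,n)$ but not on $A$. It is *bounded* if $|u_{t,s}|,|v_{t,s}|\le G$ for some $G$.

By induction, every convex magnet rule has $0\le u_{t,s}=v_{t,s}\le2\eta$. An anticipatory reference gives a bounded rule whenever the effect of one payoff vector on later logits stays bounded. Form (3) also accommodates step-size schedules, restarts, momentum, different rules for the two players, and play against a mixture of past opponents.

The *depths* $U_t=\sum_su_{t,s}$ and $V_t=\sum_sv_{t,s}$ act as inverse temperatures.

**Lemma 1 (Accuracy requires depth).** *Every linear rule has $\mathcal E_t\ge1/(4\max(U_t,1))$, and likewise for $V_t$.*

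*(Proof in App. A.1.)*

## 3 The square-root barrier: the limit of every reference

**Theorem 1 (No bounded linear rule beats exponent 1/2).** *For every bounded linear rule and every $\alpha>1/2$, on $18\times12$ games,*
$$\limsup_{t\to\infty}\ t^\alpha\mathcal E_t=\infty .$$

*(Proof in Apps. A.2 and A.3.)*

In Euclidean geometry, a $t^{-1/2}$ lower bound holds for stationary methods with finite memory [13], and a time-varying anchor escapes it [11]. Theorem 1 allows both time variation and unlimited memory.

**The mechanism.** Suppose the gap is $\epsilon$ around round $t$, so that the depth is at least of order $1/\epsilon$. In the hard game, the column player drifts by about $1/t$ per round toward a point where a so far useless row action becomes profitable. We call that action the *brake*. This part of the construction builds on the example of [5].

Because the depth is large, the brake passes from negligible to dominant in about $\epsilon t$ rounds. A dominant brake is itself exploitable, so its rise must be stopped within that window. Only the payoffs observed during the window can stop it. The rest of the game forces those payoffs to stay within about $\epsilon$ of what they would have been without the brake. With bounded coefficients they move the brake's logit by about $\epsilon^2t$, which must therefore be at least of order one.

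The difficulty is to constrain these payoffs with actions that do not disturb an arbitrary, possibly unstable rule. We do this by using the rule's own guarantee to prove that the constraining actions have negligible probability.

**Corollary 1 (Faster rates need growing coefficients).** *If $|u_{t,s}|,|v_{t,s}|\le Gs^p$ with $p\ge0$, and $\mathcal E_t=O(t^{-\alpha})$ on $18\times12$ games, then $\alpha\le(1+p)/2$.*

*(Proof in App. A.3.)*

The optimal exponent is attained by a reference that never moves.

**Theorem 2 (An annealed fixed magnet is optimal).** *In (1), take $o=1$, $\eta=1/4$ and*
$$\lambda_t=(1-\kappa_t)\theta_{t-1},\qquad\kappa_t=\tfrac12\big(1+t/(8\ell)\big)^{-1/2}.$$
*Then $\mathcal E_t\le25\,\ell^{3/2}/\sqrt t$ for all $t\ge1$.*

*(Proof in App. A.4.)*

The update is the regularized OMWU of [7] with a decreasing penalty. The rate comes from measuring the motion of the regularized equilibrium in its own local norm. Together, Theorems 1 and 2 answer the question of [9] for predetermined entropy schedules: the exponent $1/4$ improves to $1/2$ and no further.

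## 4 Staleness: the cost of not annealing

For nonnegative coefficients, a lower bound can be read directly from the weights. Define

$$
M_t=\frac1{U_t}\sum_{s<t}u_{t,s}U_s,\qquad \Delta_T=1-\frac{\max_{t\le T}M_t}{U_T},
$$

with $M_t=0$ if $U_t=0$. Thus $M_t$ is the average depth at which the evidence used in round $t$ was collected. The *staleness* $\Delta_T$ measures lag in units of depth rather than rounds.

**Theorem 3 (Staleness is exploitable).** *Let $u=v\ge0$, with $U_t$ nondecreasing and unbounded. On $3\times3$ games, for all sufficiently large $T$,*
$$\mathcal E_T\ \ge\ \frac{\Delta_T}{50}-\frac{5\log U_T}{U_T}.$$

*(Proof in App. A.5.)*

For linear rules, this is a general condition of the kind requested in [5]. OMWU has $\Delta_T\to1/2$. The Halpern schedule $\lambda_t=(1-1/t)\theta_{t-1}$ gives $g_s$ weight $\eta s/t$ in $\lambda_t$ and has $\Delta_T\to1/3$. The standard moving references do no better.

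**Corollary 2 (No schedule for a single magnet works).** *For every $\eta>0$, $\beta\in(0,1)$, $o\in\{0,1\}$ and sequence $\rho_t\in[0,1]$, rule (2) has $\liminf_t\mathcal E_t>0$ on $3\times3$ games.*

*(Proof in App. A.5.)*

**Every reference without a schedule.** A linear rule is *time-invariant* if $u_{t,s}=v_{t,s}=u_{t-s}$. The natural examples come from a *lag law*, meaning a probability vector $(w_k)_{k\ge1}$. In (1), set $\lambda_t=\sum_kw_k\theta_{t-k}$, with $\theta_s=0$ for $s\le0$. Write $\bar w_t=\sum_{k\ge t}w_k$ for the tail. It is *slowly varying* if it is positive and $\bar w_{2t}/\bar w_t\to1$.

**Theorem 4 (Without annealing, polylogarithmic at best).**

1. *No time-invariant rule with $u\ge0$ has $\mathcal E_t=O(\log^{-p}t)$ on $3\times3$ games for any $p>2$.*
2. *Take a lag law with $w_1\ge1/2$, and let $o=1$ and $\eta\le1/4$. Then $\mathcal E_t\to0$ for every game size if and only if $\bar w$ is slowly varying.*
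3. *In that setting, the tail $\bar w_t=1/(2\log_2t)$ for $t\ge2$ gives $\mathcal E_t=O_\eta(\sqrt{\ell/\log t})$.*

*(Proof in App. A.6.)*

So the lag laws with a worst-case guarantee have no finite moment of any positive order. This is the opposite of what a short-lag criterion suggests.

## 5 Policy-space anchoring: a way past the barrier

The matrix-game form of GARIP mixes its anchor into the probabilities, while its deep-RL form uses a KL penalty. This difference can change the exponent. Let $d=m+n$, let $\hat z_0$ be uniform, and, normalizing for each player, set

$$
z_t\propto(\hat z_{t-1}+\kappa_t\mathbf 1)\,e^{\eta g_{t-1}},\qquad \hat z_t\propto(\hat z_{t-1}+\kappa_t\mathbf 1)\,e^{\eta g_t}. \tag{4}
$$

**Theorem 5 (Anchoring the probabilities accelerates).** *There is an absolute constant $\sigma>0$ such that (4), with $\eta=\sigma^2/d$ and $\kappa_t=(d+\sigma^2t/\sqrt d)^{-1}$, has $\mathcal E_t=O(d^{5/2}/t)$.*

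*(Proof in App. A.7.)*

Mixing in the uniform distribution goes back to fixed share [14]. It was combined with optimism in [15] and is related to the mutation term of [16]. The $1/t$ rate is known for other algorithms [9, 12]. What Theorem 5 adds is a separation between two ways of anchoring the same multiplicative update. Under a KL magnet, a bad action's probability is exponentially small in the depth. Under (4) it stays at least of order $\kappa_t$, so the action can return in time.

## 6 Honesty and limitations

- **Worst case.** The hard game depends on the round. The lower bounds are compatible with convergence on each fixed game and with the experiments of [1].
- **Anytime rates.** Theorem 1 concerns the policies at which payoffs are observed, and it produces infinitely many bad rounds. A single known horizon can be served faster [7]. We determine the exponent but not the logarithmic factors.
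- **Predetermined coefficients.** Schedules that react to observed payoffs are not covered. All results are tabular, with exact feedback and a uniform start.
- **Remaining gaps.** The best power of $\log t$ in Theorem 4 lies between $1/2$ and $2$. The factor $d^{5/2}$ in Theorem 5 is not optimized.
- **Which GARIP.** Algorithm 1 of [1] mixes probabilities and is not a linear rule. We do not address its convergence conjecture.

## 7 Conclusion

Among bounded linear rules, the optimal anytime exponent is $1/2$, and an annealed fixed magnet attains it. Snapshots and running averages of constant strength have no worst-case guarantee, and time-invariant convex references recover only a polylogarithmic one. Multiplicative updates can still reach $1/t$ when the anchor acts on probabilities.

## Appendix A: Proofs

### A.1 Lemma 1 (accuracy requires depth)

Let $\delta=1/\max(U_t,1)$. Take the game whose first row is constantly $\delta$ and whose other entries are $0$. The gap in round $t$ is
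$$\frac{\delta(m-1)}{m-1+e^{\delta U_t}}\ge\frac\delta{1+e}\ge\frac\delta4 .$$
The column player is symmetric. ∎

### A.2 The hard game

A pure strategy sets three *dials*.

| player | dial | settings | notation for the marginal |
|---|---|---|---|
| row | brake | $0,+,-$ | $p^0,p^\pm$; $\ P=p^+-p^-$, $\ \bar p=p^++p^-$ |
| row | wall | $0,+,-$ | $\pi^0,\pi^\pm$; $\ \Pi=\pi^+-\pi^-$, $\ \bar\pi=\pi^++\pi^-$ |
| row | latch | $0,1$ | mean $a$ |
| column | drift | $0,+,-$ | $y^0,y^\pm$; $\ q=y^++y^--\frac23$ |
| column | probe | $\pm1$ | mean $r$ |
| column | offset | $\pm1$ | mean $b$ |

There are $18$ rows and $12$ columns. For $c,\delta,\nu,1/k\in(0,1/9]$, define

$$
x^\top Ay=P(q+r)-c\bar p-\delta(y^+-y^-)+\Pi r+\bar\pi b+\frac{(a-\nu)b}k . \tag{5}
$$

The entries lie in $[-4,4]$. Each player's payoff is additive over its dials. Hence the softmax in (3) is a product over dials. Also, the gap is the sum of the six nonnegative *dial regrets*, the gains from resetting one dial optimally.

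**The trajectory.** For a sequence $f$, write $(uf)_t=\sum_{s<t}u_{t,s}f_s$, and similarly $vf$. Put
$$K=vP,\qquad L=v\Pi,\qquad\phi=u(q+r),\qquad\psi=ur,\qquad\omega=\exp(ub).$$
Then (3) reads

$$
\begin{gathered}
q_t=\frac{2\cosh(\delta V_t)}{e^{K_t}+2\cosh(\delta V_t)}-\frac23,\qquad r_t=-\tanh(K_t+L_t),\\
p_t^\pm=p_t^0e^{\pm\phi_t-cU_t},\qquad \pi_t^\pm=\pi_t^0\,\omega_te^{\pm\psi_t},\qquad \omega_t=\Big(\frac{a_t}{1-a_t}\Big)^k .
\end{gathered}\tag{6}
$$

The last identity holds because the latch's logit is $(ub)_t/k$.

Let $h(\xi)=\frac{2\cosh\xi}{1+2\cosh\xi}-\frac23$ and $H=h(1)\in(0.088,0.089)$. Then $0\le h(\xi)\le\xi^2$ for all real $\xi$. Since $h''$ has the sign of $4+\cosh\xi-2\cosh^2\xi$, the function $h$ is convex on $[0,1]$, and so $h(\xi)\le H\xi$ there.

Define the *free run* by $\tilde q_t=h(\delta V_t)$ and $\tilde\phi=u\tilde q$. It does not depend on $c$. By (6),

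$$
|q_t-\tilde q_t|\le|K_t|,\qquad|r_t|\le|K_t|+|L_t|. \tag{7}
$$

**Lemma 2 (What a small gap forces).** *Suppose a strategy pair has gap at most $\epsilon$ in game (5).*

1. *$a\le\max(2\nu,2k\epsilon)$.*
2. *If $\bar\pi<\nu/(4k)$ and $\epsilon<\nu/(4k)$, then $|r|\le4k\epsilon/\nu$.*

*Proof.* Let $f=(a-\nu)/k+\bar\pi$ and $b^-=\max(-b,0)$. The offset's regret is $fb+|f|$. The latch's regret is at least $ab^-/k$.

(1) If $a\ge2\nu$, then $f\ge a/(2k)$. The two regrets then sum to at least $\frac a{2k}(1+b)+\frac akb^-\ge\frac a{2k}$.

(2) Suppose $b<0$. If $a<\nu/2$, then $f<-\nu/(4k)$ and the offset's regret exceeds $\epsilon$. So $a\ge\nu/2$, and the latch's regret gives $b^-\le2k\epsilon/\nu$. This bound is trivial when $b\ge0$. The wall's regret is at least $(1-\bar\pi)\max(|r|+b,0)$. Hence $|r|\le2\epsilon+b^-\le4k\epsilon/\nu$. ∎

### A.3 Theorem 1 and Corollary 1 (the barrier)

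Suppose Theorem 1 fails. We may assume $\alpha<1$. Dividing the coefficients by $4$ is the same as dividing the game by $4$. We may therefore assume that, on all $18\times12$ games with entries in $[-4,4]$,
$$\mathrm{gap}(z_t)\le\epsilon_t:=C_0t^{-\alpha}\qquad\text{for all }t.$$
By Lemma 1, $U_t,V_t\ge t^\alpha/(4C_0)$ for large $t$. Also $|U_t|,|V_t|\le Gt$ for all $t$.

Let $T\to\infty$ and set
$$\gamma=\frac{\alpha-1/2}4,\qquad k=\frac5\gamma,\qquad\nu=T^{-\gamma},\qquad\delta=\frac1{V_T},\qquad T_0=T^{1/3}.$$
Then $1/(GT)\le\delta=O(T^{-\alpha})$, so $T\delta^2=o(1)$. All $O(\cdot)$ and $o(\cdot)$ terms below depend only on the rule, $\alpha$ and $C_0$. They are uniform in the round and in $c\in[H/4,H/2]$.

**Step 1: a threshold that the free run crosses quickly.** Let
$$\mu_t=t^{-\alpha}\log^2T,\qquad R_t=\max_{T_0\le s\le t}\frac{|\tilde\phi_s|}{U_s}.$$
Consider the intervals $(R_{j^2},R_{j^2}+4\mu_{j^2})$ for positive integers $j$ with $j^2\ge T_0$. Their total length is $4\log^2T\sum_{j\ge T^{1/6}}j^{-2\alpha}=o(1)$. Choose $c\in[H/4,H/2]$ outside all of them. This fixes the game.

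Let $t_1$ be the first $t\ge T_0$ with $|\tilde\phi_t|>(c-\mu_t)U_t$, or $\infty$ if there is none. If $t_1>T$, put $N=T$.

If $t_1\le T$, let $j^2$ be the least square that is at least $t_1$. Then $j^2\le t_1+3\sqrt{t_1}\le4t_1$, so $R_{j^2}>c-\mu_{t_1}\ge c-4\mu_{j^2}$. By the choice of $c$, this forces $R_{j^2}\ge c$. Using the minimality of $t_1$, we obtain a round $N$ with

$$
t_1\le N\le t_1+3\sqrt{t_1},\qquad|\tilde\phi_N|\ge cU_N. \tag{8}
$$

In both cases $N\le4T$.

**Step 2: the wall is suppressed.** For $t$ beyond a constant, Lemma 2(1) gives $a_t\le\max(2\nu,2k\epsilon_t)\le1/2$. By (6),
$$\omega_t\le(2a_t)^k=O(T^{-5}+t^{-5}).$$
For the earlier rounds, $\omega_t\le e^{Gt}$. Hence $\omega_t=O(t^{-5})$ for all $t\le4T$.

**Step 3: the brake's logit follows the free run until round $N$.** Let $E_t=\sum_{s<t}(|K_s|+|L_s|)$. By (7),

$$
|\phi_t-\tilde\phi_t|\le2GE_t,\qquad|\psi_t|\le GE_t. \tag{9}
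$$

We claim that if $t\le N$ and $2GE_t\le1$, then $E_{t+1}=o(1)$. Since $E_1=0$, induction then shows, for large $T$, that $2GE_N\le1$ and that the estimates below hold up to round $N$.

Fix such a $t$ and let $s\le t$. Step 2, (6) and (9) give

$$
\bar\pi_s=O(s^{-5}),\qquad|\Pi_s|\le2\omega_s\sinh|\psi_s|=O(s^{-5}E_s). \tag{10}
$$

*Rounds before $t_1$.* If $s<T_0$, then $|\tilde\phi_s|\le G^3s^3\delta^2\le1$, so $|\phi_s|\le2$. Moreover $e^{-cU_s}=O(s^{-8})$. Therefore
$$|P_s|\le2e^{-cU_s}\sinh|\phi_s|=O\big(s^{-5}(\delta^2+E_s)\big).$$
If $T_0\le s<t_1$, then

$$
|P_s|\le\bar p_s\le2e^{1-\mu_sU_s}\le2e^{1-\log^2T/(4C_0)}=O(T^{-7})=O(s^{-5}\delta^2). \tag{11}
$$

Let $F_s=\delta^2+\sum_{i<s}(|P_i|+|\Pi_i|)$. Then $|K_s|+|L_s|\le GF_s$ and $E_s\le GsF_s$. The last three estimates give $F_{s+1}\le(1+O(s^{-4}))F_s$ whenever $s\le t$ and $s<t_1$. The product of these factors is bounded, so

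$$
F_s=O(\delta^2)\quad\text{and}\quad|K_s|+|L_s|=O(\delta^2)\qquad\text{for }s\le\min(t+1,t_1). \tag{12}
$$

These rounds contribute $O(T\delta^2)=o(1)$ to $E_{t+1}$.

*Rounds $t_1\le s\le t$.* These exist only if $t_1\le T$. By (10) and (12),
$$|L_s|\le GF_{t_1}+O(t_1^{-4})=O(t_1^{-\alpha}).$$
Both $\bar\pi_s$ and $\epsilon_s$ are $O(T^{-\alpha/3})$. This is $o(\nu)$, because $\gamma<1/8<\alpha/3$. So Lemma 2(2) applies and gives

$$
|r_s|=O(T^\gamma t_1^{-\alpha})=o(1). \tag{13}
$$

By (6), $|K_s|\le\operatorname{artanh}|r_s|+|L_s|=O(T^\gamma t_1^{-\alpha})$. By (8), there are $O(\sqrt{t_1})$ such rounds. Since $t_1\ge T^{1/3}$ and $\alpha-1/2=4\gamma$, they contribute
$$O(T^\gamma t_1^{1/2-\alpha})=O(T^{-\gamma/3})=o(1).$$
This proves the claim.

**Step 4: round $N$ is exploitable.** Suppose $t_1>T$, so that $N=T$. By (7), (11) and (12), we have $q_T=H+o(1)$, $r_T=o(1)$ and $\bar p_T=o(1)$. The brake's regret is at least $q_T+r_T-c-o(1)\ge H/2-o(1)$.

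Suppose instead that $t_1\le T$. By (8) and (9), $|\phi_N|\ge cU_N-1$, and $cU_N\to\infty$. So (6) gives $|P_N|\ge1/(1+e)-o(1)$. By (10) and (13), the probe's regret is at least
$$|P_N+\Pi_N|\,(1-|r_N|)\ge\frac1{1+e}-o(1).$$

In both cases the gap in round $N$ is bounded below by a positive constant. This contradicts $\epsilon_N\le C_0T^{-\alpha/3}\to0$. ∎

*Proof of Corollary 1.* Play round $s$ exactly $\lceil s^p\rceil$ times, and split each coefficient on it equally among the copies. The result is a bounded linear rule. Its $N$-th round is a copy of an original round $t=\Theta(N^{1/(1+p)})$, so it has rate $O(N^{-\alpha/(1+p)})$. Apply Theorem 1. ∎

### A.4 Theorem 2 (annealing)

Let $\hat z_t=\mathrm{softmax}(\theta_t)$. The KL divergence between pairs is the sum over the two players. With $\|z\|^2=\|x\|_1^2+\|y\|_1^2$, Pinsker's inequality reads $\|z-z'\|^2\le2\,\mathrm{KL}(z\Vert z')$.

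For $B>0$, let $z^B$ be the unique solution of $z=\mathrm{softmax}(Bg(z))$. It is the saddle point of the game regularized by entropy with weight $1/B$, so $\mathrm{gap}(z^B)\le\log(mn)/B$. Put
$$D_0=0,\qquad D_t=\mathrm{KL}(z_t\Vert\hat z_t),\qquad\Phi_t(B)=\mathrm{KL}(z^B\Vert\hat z_t)+D_t.$$
The next lemma extends the one-step contraction of [7] to general references.

**Lemma 3 (One step).** *Consider a convex magnet rule with $o=1$ and $\eta\le1/4$, and fix $B$. Then $\Phi_0,\Phi_1\le\ell$, and*
$$\mathrm{gap}(z_t)\le\ell/B+3\sqrt{\Phi_t}.$$
*If $t\ge2$, $w_{t,t-1}\ge1/2$ and $w_{t,0}\ge\eta/B$, then*
$$\Phi_t\le\sum_{s=0}^{t-1}w_{t,s}\Phi_s-\frac\eta B\Phi_0 .$$

*Proof.* Both $\hat z_0$ and $z_1$ are uniform, so $\Phi_0\le\log(mn)$ and $\Phi_1\le\log(mn)+4\eta+\eta^2$. The gap is $\sqrt2$-Lipschitz in $\|\cdot\|$, and Pinsker's inequality gives $\|z_t-z^B\|\le2\sqrt{\Phi_t}$. This proves the first assertions.

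Let $z'=\mathrm{softmax}(\lambda_t+\eta g(z^B))$. The logits of $\hat z_t$ and $z'$ differ by $\eta g(z_t-z^B)$, which is orthogonal to $z_t-z^B$. Hence
$$\mathrm{KL}(z^B\Vert\hat z_t)=\mathrm{KL}(z^B\Vert z')-\mathrm{KL}(z_t\Vert z')+D_t .$$
The logits of $\hat z_t$ and $z_t$ differ by $\eta g(z_t-z_{t-1})$. Hoeffding's lemma, the triangle inequality and Pinsker's inequality give
$$2D_t\le\eta^2\|z_t-z_{t-1}\|^2\le6\eta^2\big[\mathrm{KL}(z_t\Vert z')+\mathrm{KL}(z'\Vert\hat z_{t-1})+D_{t-1}\big].$$
Since $6\eta^2\le1/2$, these two displays yield

$$
\Phi_t\le\mathrm{KL}(z^B\Vert z')+\tfrac12\mathrm{KL}(z'\Vert\hat z_{t-1})+\tfrac12D_{t-1}. \tag{14}
$$

If the logits of $z'$ are a convex combination, with weights $c_j$, of the logits of points $\zeta_j$, then for every $z$,
$$\sum_jc_j\mathrm{KL}(z\Vert\zeta_j)=\mathrm{KL}(z\Vert z')+\sum_jc_j\mathrm{KL}(z'\Vert\zeta_j).$$
Our $z'$ has this form: use the weights $w_{t,s}$ on the points $\hat z_s$, and move weight $\eta/B$ from $\hat z_0$ to $z^B$. Taking $z=z^B$ gives
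$$\mathrm{KL}(z^B\Vert z')+w_{t,t-1}\mathrm{KL}(z'\Vert\hat z_{t-1})\le\sum_sw_{t,s}\mathrm{KL}(z^B\Vert\hat z_s)-\frac\eta B\Phi_0.$$
Combine this with (14) and $w_{t,t-1}\ge1/2$. ∎

**Lemma 4 (Moving the target).** *For $B'\ge B$,*
$$\sqrt{\Phi_t(B')}\le e^{3\ell(B'-B)/2}\Big(\sqrt{\Phi_t(B)}+\ell\log\frac{B'}B\Big).$$

*Proof.* The Jacobian of $\theta\mapsto\theta-Bg(\mathrm{softmax}\,\theta)$ is $I-BJ\Sigma$, with $J$ skew and $\Sigma$ positive semidefinite. If $\xi=BJ\Sigma\xi$, then $\xi^\top\Sigma\xi=0$, so $\Sigma\xi=0$ and $\xi=0$. By the implicit function theorem, $z=z^B$ is smooth in $B$.

Let dots denote derivatives in $\log B$. Put $f=\dot z/z$ and $\|f\|_z^2=\sum_iz_if_i^2$. For each player, $f$ has mean zero under $z$, and up to additive constants
$$f=Bg(z)+Bg(\dot z)=\log z+Bg(\dot z).$$
Pairing with $\dot z$ gives $\|f\|_z^2=\langle\dot z,\log z\rangle$, so $\|f\|_z\le\|\log z\|_z$.

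Now $|\log x_i|\le\log m+\log_+(1/(mx_i))$, and $s\log^2s\le1$ on $(0,1]$. Hence $\|\log x\|_x\le\log m+1$, and similarly for $y$. Thus $\|f\|_z\le\ell$, which also gives $\|\dot x\|_1,\|\dot y\|_1\le\ell$. Bounding $f$ by its oscillation, $\|f\|_\infty\le2B(1+\ell)\le3B\ell$.

Let $\varphi(s)=e^s-1-s$ and $s_i=\log(\hat z_{t,i}/z_i)$, so that $\mathrm{KL}(z\Vert\hat z_t)=\sum_iz_i\varphi(s_i)$. For every real $s$ we have $|s|\le\varphi(s)+\sqrt{2\varphi(s)}$. For $s\ge0$ this follows from $s^2\le2\varphi(s)$, and for $s<0$ from $(1-e^s)^2\le2\varphi(s)$. Therefore
$$\dot\Phi_t=-\sum_iz_if_is_i\le3B\ell\,\Phi_t+\ell\sqrt{2\Phi_t}.$$
Apply Grönwall's inequality to $\sqrt{\Phi_t+\varepsilon}$ and let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 2.* Let $B_t=1/(4\kappa_t)$ and $S_t=\sqrt{\Phi_t(B_t)}$. From $B_t^2=(8\ell+t)/(32\ell)$ we get
$$B_t-B_{t-1}\le\frac{\kappa_t}{8\ell},\qquad\log\frac{B_t}{B_{t-1}}\le\frac1{8\ell+t}=\frac{\kappa_t^2}{2\ell}\le\frac{\kappa_t}8 .$$
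For $t\ge2$, Lemma 3 gives $\Phi_t(B_t)\le(1-\kappa_t)\Phi_{t-1}(B_t)$. With Lemma 4,
$$S_t\le e^{-\kappa_t/4}(S_{t-1}+\kappa_t^2).$$

Let $C=6\sqrt\ell\ge8$. We have $S_1\le\sqrt\ell\le C\kappa_1$. If $S_{t-1}\le C\kappa_{t-1}$, then $\kappa_{t-1}\le e^{\kappa_t/8}\kappa_t$ gives
$$S_t\le C\kappa_te^{-\kappa_t/8}(1+\kappa_t/C)\le C\kappa_t.$$
So $S_t\le C\kappa_t$ for all $t$. Since $\kappa_t\le\sqrt{2\ell/t}$, Lemma 3 yields
$$\mathrm{gap}(z_t)\le(4\ell+18\sqrt\ell)\kappa_t\le25\,\ell^{3/2}/\sqrt t.\qquad∎$$

### A.5 Theorem 3 and Corollary 2 (staleness)

Write $\Delta=\Delta_T\in[0,1]$. We may assume $H\Delta U_T\ge18\log U_T$, since otherwise the claimed lower bound is negative.

Keep only the brake and the drift. This gives the $3\times3$ game
$$Pq-c\bar p-\delta(y^+-y^-),\qquad\delta=1/U_T,\qquad c=H(1-\Delta/2).$$
Its entries lie in $[-1,1]$ for large $T$. The formulas for $q_t$ and $p^\pm_t$ in (6) hold with $\phi=uq$. For $t\le T$, the bounds on $h$ and the monotonicity of $U$ give

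$$
0\le\tilde\phi_t\le\min(H\delta U_tM_t,\ \delta^2U_t^3),\qquad|\phi_t-\tilde\phi_t|\le U_t^2\max_{s<t}|P_s|. \tag{15}
$$

Fix $t_0$ such that $U_t\ge1$ and $4U_t^3e^{-HU_t/12}\le1$ for all $t\ge t_0$. Since $|P_t|\le|\phi_t|$, a finite induction using (15) gives $|P_t|\le C\delta^2$ for $t<t_0$. Here $C\ge1$ depends only on the rule.

For large $T$ we extend this bound to all $t\le T$. Suppose it holds before round $t\ge t_0$.

- If $U_t\le U_T/3$, then $M_t\le U_t$ and (15) give $|\phi_t|\le(H/3+C\delta)U_t\le(c-H/12)U_t$. They also give $|\phi_t|\le2C\delta^2U_t^3$. Hence $|P_t|\le2|\phi_t|e^{|\phi_t|-cU_t}\le C\delta^2$.
- If $U_t>U_T/3$, then $\delta M_t\le1-\Delta$ gives $|\phi_t|-cU_t\le C-H\Delta U_T/6\le C-3\log U_T$. Hence $|P_t|\le\bar p_t\le2e^C\delta^3\le\delta^2$.

Consequently $q_T\ge H-C\delta$ and $\bar p_T\le\delta^2$. The brake's regret is at least $H\Delta/2-C\delta-\delta^2$. Since $H\Delta\ge18\delta\log U_T$, this is at least $H\Delta/4\ge\Delta/50$ for large $T$. ∎

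*Proof of Corollary 2.* Let $\Lambda_t$ and $\bar\Lambda_t$ be the sums of the payoff coefficients in $\lambda_t$ and $\bar\lambda_t$. Their difference $e_t$ satisfies $e_1=0$ and
$$e_{t+1}=(1-\rho_t)(1-\beta)(e_t+\eta).$$
Hence $0\le e_t\le(1-\beta)\eta/\beta$, and $\Lambda_{t+1}-\Lambda_t=(1-\beta)\eta-\beta e_t\in[0,\eta]$. Since $U_1=0$ and $U_t=\Lambda_t+o\eta$ for $t\ge2$, the depth is nondecreasing with bounded increments. If it is bounded, apply Lemma 1.

Otherwise let $j$ be the last round with $U_j\le U_T/2$. For $t\ge j$, the total coefficient of $g_1,\dots,g_{j-1}$ in $\lambda_t$ is a convex combination of $\Lambda_j$ and $\bar\Lambda_j$. It is therefore at least $U_T/2-O(1)$. For $j\le t\le T$ this gives
$$U_T-M_t=\sum_s\frac{u_{t,s}}{U_t}(U_T-U_s)\ge\frac{U_T}4-O(1).$$
For $t<j$ we have $M_t\le U_T/2$. So $\Delta_T\ge1/4-o(1)$, and Theorem 3 applies. ∎

### A.6 Theorem 4 (time-invariant references)

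**Part 1.** By Lemma 1 we may assume $U_t\to\infty$. Time invariance gives
$$U_t=\sum_{k<t}u_k,\qquad U_tM_t=\sum_{j+k<t}u_ju_k.$$
Let $T=2N$ and $t\le T$. Every pair $j,k\in[N,t-1]$ has $j+k\ge t$, so $U_t^2-U_tM_t\ge(U_t-U_N)_+^2$. Hence
$$1-\frac{M_t}{U_T}\ge\frac{U_T-U_t}{U_T}+\frac{(U_t-U_N)_+^2}{U_T^2}\ge\frac12\Big(1-\frac{U_N}{U_T}\Big)^2 .$$
By Theorem 3, for large $N$,

$$
\Big(1-\frac{U_N}{U_{2N}}\Big)^2\le100\,\mathcal E_{2N}+\frac{500\log U_{2N}}{U_{2N}}. \tag{16}
$$

Suppose $\mathcal E_t=O(\log^{-p}t)$ with $p>2$. Lemma 1 gives $U_{2^j}=\Omega(j^p)$. Then (16) gives $1-U_{2^j}/U_{2^{j+1}}=O(j^{-p/2}\sqrt{\log j})$, which is summable. So $U$ is bounded, a contradiction.

**A cited fact.** We use Karamata's theorem [17, §XIII.5, Thm. 5]. Let $c_k\ge0$, let $S$ be slowly varying, and let $\rho\in\{0,1\}$. Then
$$\sum_kc_k\zeta^k\sim(1-\zeta)^{-\rho}S\Big(\frac1{1-\zeta}\Big)\ \text{ as }\zeta\uparrow1\quad\Longleftrightarrow\quad\sum_{k<N}c_k\sim N^\rho S(N).$$
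If $\rho=1$ and $c_k$ is monotone, both statements are equivalent to $c_N\sim S(N)$.

**Part 2, necessity.** Let $w(\zeta)=\sum_kw_k\zeta^k$. The rule is time-invariant and nonnegative, with
$$\sum_ku_k\zeta^k=\eta\zeta+\frac{\eta\,w(\zeta)}{1-w(\zeta)} .$$
If $\mathcal E_t\to0$, then Lemma 1 and (16) show that the monotone sequence $U$ is unbounded and slowly varying. Karamata's theorem with $\rho=0$ gives $1-w(\zeta)\sim\eta/U_{\lfloor1/(1-\zeta)\rfloor}$. Since
$$\sum_{k\ge0}\bar w_{k+1}\zeta^k=\frac{1-w(\zeta)}{1-\zeta},$$
the case $\rho=1$ gives $\bar w_t\sim\eta/U_t$. So $\bar w$ is slowly varying.

**Part 2, sufficiency, and Part 3.** Fix $T\ge2$ and $B=\eta/\bar w_T$, and set $\Phi_s=\Phi_0$ for $s<0$. For $2\le t\le T$ we have $w_{t,0}=\bar w_t\ge\bar w_T$. Lemma 3 therefore gives
$$\Phi_t\le\sum_{k<T}w_k\Phi_{t-k}.$$

Draw independent lags from $w$, and let $X$ be the sum of those that precede the first lag of size at least $T$. Iterating the inequality, and using $\Phi_s\le\ell$ for $s\le1$,
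$$\Phi_T\le\ell\,\Pr[X\ge T-1]\le\frac{\ell\sum_{k<T}kw_k}{(T-1)\bar w_T}=\ell\Big(\frac{\sum_{k=1}^{T-1}\bar w_k}{(T-1)\bar w_T}-1\Big).$$
If $\bar w$ is slowly varying, the last bracket tends to $0$ by Karamata's theorem. For the tail in Part 3 it is $O(1/\log T)$, because $\sum_{2\le k<T}1/\log k=T/\log T+O(T/\log^2T)$. Both claims now follow from
$$\mathrm{gap}(z_T)\le\min\big(2,\ \ell\bar w_T/\eta+3\sqrt{\Phi_T}\big).\qquad∎$$

### A.7 Theorem 5 (policy-space anchoring)

As in analyses of Halpern's iteration [18], we bound the increments of the trajectory. Here this must be done in a norm that changes with time. Constants in $O(\cdot)$ and $\asymp$ are absolute, and in particular independent of $\sigma\le1$. Vector operations are coordinatewise.

Let $r_t=\hat z_{t-1}+\kappa_t\mathbf 1$. Each player's block of $r_t$ has mass in $[1,2]$, and $\eta\le1$. Hence
$$z_t\asymp\hat z_t\asymp r_t\asymp r_{t+1},\qquad r_t\ge\kappa_t .$$
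Define
$$a_t=\log\frac{r_{t+1}}{r_t},\quad b_t=\log\frac{z_{t+1}}{z_t},\quad\hat b_t=\log\frac{\hat z_{t+1}}{\hat z_t},\quad\xi_t=\hat b_t-b_t,\quad e_t=\eta(g_{t+1}-g_t).$$

Let $\mu_t$ be the logarithmic mean of $z_t$ and $z_{t+1}$, so that $z_{t+1}-z_t=\mu_tb_t$. It lies between those two vectors and has total mass at most $2$. Write $\|f\|_t^2=\sum_i\mu_{t,i}f_i^2$.

Up to a constant on each block, $b_t=a_t+e_{t-1}$ and $\hat b_t=a_t+e_t$. In the inner product of $\|\cdot\|_t$, the vector $b_t$ is orthogonal to block constants. By skewness of $g$, it is also orthogonal to $e_t$. Therefore

$$
\|b_t\|_t\le\|a_t+e_{t-1}\|_t,\qquad\|\hat b_t\|_t^2=\|a_t\|_t^2-\|a_t-b_t\|_t^2+\|\xi_t\|_t^2 . \tag{17}
$$

We prove by induction that, for small $\sigma$,
$$I_t:=\|\hat b_t\|_t^2+\|\xi_t\|_\infty^2\le\sigma^2\kappa_t^2 .$$
The policies in the first two rounds are within a factor $e^{O(\eta)}$ of uniform. So $I_1=O(\eta^2)\le\sigma^2\kappa_1^2$. Now let $t\ge2$, assume the bound for $t-1$, and write $\kappa=\kappa_t$.

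**Mixing dissipates.** Let $\chi=\log(\kappa_{t+1}/\kappa_t)$, so that $d\chi^2\le\sigma^4\kappa^2$. The mean value theorem for $(s,s')\mapsto\log(e^s+e^{s'})$ gives
$$a_{t,i}=(1-c_i)\hat b_{t-1,i}+c_i\chi,\qquad c_i\in(0,1),\qquad\mu_{t,i}c_i\asymp\kappa .$$
Put $Q=\sum_i\mu_{t,i}c_i\hat b_{t-1,i}^2\asymp\kappa\sum_i\hat b_{t-1,i}^2$. By convexity of the square,

$$
\|a_t\|_t^2\le\|\hat b_{t-1}\|_t^2-Q+O(\sigma^4\kappa^3),\qquad\|a_t-\hat b_{t-1}\|_t^2\le2Q+O(\sigma^4\kappa^3). \tag{18}
$$

**The norm changes slowly.** The induction hypothesis gives $\|b_{t-1}\|_{t-1}=O(\sigma\kappa)$. Hence $\|z_t-z_{t-1}\|_1$ and $\|e_{t-1}\|_\infty$ are $O(\sigma\kappa)$. By (17), (18) and $\mu_t\asymp\mu_{t-1}$, so are $\|b_t\|_t$ and $\|z_{t+1}-z_t\|_1$.

Moreover $|\mu_t-\mu_{t-1}|\le\mu_t|b_t|+\mu_{t-1}|b_{t-1}|$, and every coordinate of the right side is $O(\sigma\kappa)$. This, together with Cauchy–Schwarz, gives

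$$
\|\hat b_{t-1}\|_t^2\le\|\hat b_{t-1}\|_{t-1}^2+O(\sigma)Q,\qquad\|(\mu_t-\mu_{t-1})b_{t-1}\|_1=O(\sigma^2\kappa^2). \tag{19}
$$

**The prediction error is absorbed.** On each block,
$$\log(\hat z_t/z_t)=e_{t-1}-\log\langle z_t,\exp e_{t-1}\rangle,$$
and $\xi_t$ is the increment of this quantity from $t$ to $t+1$. Hence
$$\|\xi_t\|_\infty\le2\|e_t-e_{t-1}\|_\infty+O\big(\|e_{t-1}\|_\infty\|z_{t+1}-z_t\|_1\big).$$
Since $e_t-e_{t-1}=\eta\,g(\mu_tb_t-\mu_{t-1}b_{t-1})$, estimate (19) gives
$$\|\xi_t\|_\infty\le O(\eta)\|b_t-b_{t-1}\|_t+O(\sigma^2\kappa^2).$$
Write $b_t-b_{t-1}=(b_t-a_t)+(a_t-\hat b_{t-1})+\xi_{t-1}$ and use (18):

$$
\|\xi_t\|_\infty^2\le O(\eta^2)\big(\|a_t-b_t\|_t^2+Q+\|\xi_{t-1}\|_\infty^2\big)+O(\sigma^4\kappa^3). \tag{20}
$$

**Closing the induction.** By (17), $I_t\le\|a_t\|_t^2-\|a_t-b_t\|_t^2+3\|\xi_t\|_\infty^2$. Insert (18)–(20) and recall that $\eta\le\sigma^2$. For small $\sigma$,
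$$I_t\le\|\hat b_{t-1}\|_{t-1}^2-\tfrac12Q+\tfrac12\|\xi_{t-1}\|_\infty^2+O(\sigma^4\kappa^3)\le(1-c_0\kappa)I_{t-1}+O(\sigma^4\kappa^3).$$
Here $c_0>0$ is absolute, because $\mu_{t-1,i}\le1$ implies $Q=\Omega(\kappa)\|\hat b_{t-1}\|_{t-1}^2$. Finally, $\kappa_{t-1}^2=(1+O(\sigma^2\kappa))\kappa^2$. So
$$I_t\le\sigma^2\kappa^2\big(1-c_0\kappa+O(\sigma^2\kappa)\big)\le\sigma^2\kappa^2 .$$

**From increments to the gap.** For $t\ge2$ we now have $\|\hat z_t-\hat z_{t-1}\|_1=O(\sigma\kappa_t)\le\kappa_t$. Hence $\hat z_t\le r_t$ in every coordinate.

Write $\hat x_{t,i}=r_{t,i}e^{\eta(Ay_t)_i}/Z$. Then $\eta\max_i(Ay_t)_i\le\log Z$. By Jensen's inequality,
$$\eta\,\hat x_t^\top Ay_t=\log Z+\sum_i\hat x_{t,i}\log\frac{\hat x_{t,i}}{r_{t,i}}\ge\log Z-m\kappa_t .$$
So $\max_i(Ay_t)_i-\hat x_t^\top Ay_t\le m\kappa_t/\eta$, and the column player is symmetric. Since $\|\hat z_t-z_t\|_1=O(\|e_{t-1}\|_\infty)=O(\kappa_t)$,
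$$\mathrm{gap}(z_t)\le\frac{d\kappa_t}\eta+O(\kappa_t)=O\Big(\frac{d^{5/2}}{\sigma^4t}\Big).$$
The bound is trivial for $t=1$. ∎
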